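# Conditional and profile empirical likelihood inference with many nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim showed in fixed dimension that empirical likelihood (EL) conditioned on the estimate of an orthogonal nuisance parameter is equivalent to profile EL and has a chi-square limit. We let the number $p$ of parameters and the number $r$ of estimating equations grow with $n$, without sparsity. The estimating functions are smooth and sub-Gaussian, with corresponding bounds on their derivatives, and EL is maximized over a fixed neighborhood of the true value. For a fixed number of parameters of interest, both conclusions hold when $r^2=o(n)$, and this rate cannot be improved. When $r=p$ the equivalence persists up to $p\log n=o(n)$, which is optimal up to the logarithm. In M-type linear regression with a smooth score we allow $p$ proportional to $n$. We treat least squares under leverage and moment conditions, and bounded scores with random covariates of interest and a well-spread nuisance design. There profile EL is equivalent to a reduced conditional EL, and both follow a weighted chi-square law whose weights can be computed from the data.

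## 1 Introduction

Empirical likelihood (EL) provides likelihood ratio tests and confidence regions for parameters specified only through estimating equations [17, 19]. Often only a part $\theta_2$ of the parameter is of interest, and the remaining part $\theta_1$ must be removed. Profile EL maximizes over $\theta_1$ anew at each $\theta_2$. Conditional EL holds $\theta_1$ at its estimate, which is much cheaper. Adapting an idea of Cox and Reid [7], Kim [12, Theorem 3] proved that under parameter orthogonality the two log likelihood ratios differ by $o_p(1)$ and share a chi-square limit. That theorem is for fixed dimension. The saving matters most when $\theta_1$ has many components, and this is the case we study.

Plug-in EL is treated in [11, 2] with a fixed-dimensional estimating function. For testing the whole vector $\theta$, the dimension $o(n^{1/3})$ of [11] was recently raised to nearly $n^{2/3}$ under sub-Gaussian tails [21], but no nuisance parameter is estimated there. When $p$ parameters are estimated from $r$ general equations, the known rates are much slower. The penalized theory of [14] assumes $p^5=o(n)$, and the expansion in [4, Proposition 2] needs $r^3p^2=o(n)$. Chang et al. [5, Section 3.1] note that the existing analysis of the profile ratio does not extend to high dimension, and they change the estimating equations using sparsity.

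We keep the original statistics and prove the following.

1. For smooth sub-Gaussian estimating functions (Condition 1), conditional and profile EL are equivalent if and only if the parameters are asymptotically orthogonal. This holds when $r^2=o(n)$, and also when $r=p$ and $p\log n=o(n)$. In the first case the chi-square limit holds for $\theta_2$ of fixed dimension (Theorem 2).
2. Within that class, the chi-square limit can fail at $r\asymp\sqrt n$, and the equivalence can fail at $p\asymp n$ (Theorem 3).
3. In M-type regression with a smooth score, we find the null law of the profile EL ratio when $p$ is proportional to $n$, under conditions on the design and errors. A low-dimensional conditional EL is still equivalent to it (Theorems 4–6).

The method is to expand about the estimate and its EL weights instead of the true value. The estimate lies at distance about $\sqrt{p/n}$ from the truth, whereas a confidence region involves only moves of order $n^{-1/2}$ from the estimate. An exact identity for the EL divergence lets us take the fitted weights as a new starting point. Linearizing an estimator in the observation weights is the idea of the infinitesimal jackknife; see [10].

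Section 2 gives the basic finite-sample inequality, and Section 3 measures orthogonality in a dimension-free way. Section 4 contains the main theorem and Section 5 treats regression. Proofs are in Section 6. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $L_q$ norm. For nonnegative random functions we write $A_n\approx B_n$ if
$$\sup_t|A_n(t)\wedge R-B_n(t)\wedge R|\to0\quad\text{in probability, for every }R>0 .$$
This implies $A_n-B_n=o_p(1)$ wherever $B_n=O_p(1)$. It also compares entire confidence regions.

## 2 Method of reweighting at the estimate

Let $z_1,\dots,z_n$ be i.i.d. with $Em(z,\theta_0)=0$, where $m\in\mathbb R^r$, $\theta\in\mathbb R^p$ and $r\ge p$. The model may depend on $n$. Write $m_i(\theta)=m(z_i,\theta)$, and assume that it has a continuous Jacobian $\dot m_i(\theta)$. Put
$$\Sigma=Em(z,\theta_0)m(z,\theta_0)^\top,\qquad G=E\dot m(z,\theta_0),\qquad \mathcal I=G^\top\Sigma^{-1}G,$$
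with $\Sigma$ and $\mathcal I$ nonsingular. EL is unchanged if we replace $m$ by $\Sigma^{-1/2}m$ and $\theta$ by $\mathcal I^{1/2}\theta$. In these *standardized coordinates*, $\Sigma=I_r$ and $G^\top G=I_p$. The parameter set $\Theta$ is a closed ball about $\theta_0$ in these coordinates.

For $w\in(0,\infty)^n$ and vectors $g_1,\dots,g_n$, define
$$D(w)=2\sum(w_i-1-\log w_i),\qquad \ell[g_i]=\inf\Big\{D(w):\sum w_ig_i=0\Big\}.$$
Minimizing over the scale of $w$ shows that $\ell(\theta)=\ell[m_i(\theta)]$ equals $-2\log\{n^nL_E(\theta)\}$, where $L_E$ is the usual EL. We set $\ell=\infty$ outside $\Theta$. The maximum EL estimate (MELE) $\tilde\theta$ is a minimizer of $\ell$. Put
$$T=\ell(\tilde\theta),\qquad W_E(\theta)=\ell(\theta)-T,\qquad Q(\theta)=n(\theta-\tilde\theta)^\top\mathcal I(\theta-\tilde\theta).$$
In standardized coordinates, let
$$\eta_1=\sup_\Theta\max\Big\{\Big\|\frac1n\sum m_im_i^\top-I\Big\|,\ \Big\|\frac1n\sum\dot m_i-G\Big\|,\ \frac{\max_i\|m_i\|}{\sqrt n}\Big\},$$
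$$\eta_2=\sup_\Theta\sup_{\|u\|\le1}\frac1n\Big\|\sum u_i\dot m_i\Big\|,\qquad \epsilon=(1+T)^{1/2}\eta_1+(1+T)\eta_2 .$$

**Theorem 1** *For each $R\ge1$ there are $c_R,C_R>0$, depending only on $R$, with the following property. If $T<\infty$, $\tilde\theta$ is interior to $\Theta$ and $\epsilon\le c_R$, then*
$$\sup_{\theta\in\Theta}|W_E(\theta)\wedge R-Q(\theta)\wedge R|\le C_R\,\epsilon .$$

**Remark 1** Let the model be fixed and let $\Theta$ have radius $n^{-1/3}$, as in [19, 12]. Suppose $\|m\|^2$ and $\|\dot m\|$ have an integrable envelope $A(z)$. Then $\eta_1\to0$ by the uniform law of large numbers, and $\eta_2\le n^{-1}\{\sum A(z_i)^2\}^{1/2}\to0$. Lemma A.1 gives $T=O_p(1)$ and $\tilde\theta-\theta_0=O_p(n^{-1/2})$. So Theorem 1 recovers the equivalence of the two ratios in [12, Theorem 3], without second derivatives or third moments.

## 3 Parameter orthogonality in growing dimension

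In the original coordinates, split $\theta=(\theta_1,\theta_2)$ with dimensions $p_1$ and $p_2$, and partition $\mathcal I$ accordingly. Define
$$\mathcal I_{22\cdot1}=\mathcal I_{22}-\mathcal I_{21}\mathcal I_{11}^{-1}\mathcal I_{12},\qquad \omega_n=\|\mathcal I_{11}^{-1/2}\mathcal I_{12}\mathcal I_{22}^{-1/2}\|.$$
We call the parameters *asymptotically orthogonal* if $\omega_n\to0$. For a fixed model this means $\mathcal I_{12}=0$, the orthogonality used in [12].

With $\delta=\theta_2-\tilde\theta_2$, the profile and conditional versions of $Q$ are
$$\bar Q(\theta_2)=\min_{\theta_1}Q(\theta)=n\delta^\top\mathcal I_{22\cdot1}\delta,\qquad Q_c(\theta_2)=Q(\tilde\theta_1,\theta_2)=n\delta^\top\mathcal I_{22}\delta .$$
We have $(1-\omega_n^2)Q_c\le\bar Q\le Q_c$, with equality on the left in some direction. Hence
$$\sup_{\theta_2}|Q_c\wedge R-\bar Q\wedge R|=R\,\omega_n^2 .\tag{1}$$

## 4 Empirical likelihood inference in presence of many nuisance parameters

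### 4.1 Profile and conditional empirical likelihood

The two ratio statistics are
$$\overline W_E(\theta_2)=\inf_{\theta_1}W_E(\theta_1,\theta_2),\qquad W_E(\theta_2|\tilde\theta_1)=W_E(\tilde\theta_1,\theta_2).$$

**Condition 1** *There is a constant $K$ such that $\Theta$ has a fixed radius $\varrho_0\le1/(4K)$ and the following holds in standardized coordinates. For all $\theta,\theta'\in\Theta$, unit vectors $a,h$ and $q\ge1$,*
$$\|a^\top m(z,\theta)\|_q\le Kq^{1/2},\qquad \|a^\top\dot m(z,\theta)h\|_q\le Kq,$$
$$\|a^\top\{\dot m(z,\theta)-\dot m(z,\theta')\}h\|_q\le Kq^{3/2}\|\theta-\theta'\|.$$

For example, take $m=g\,\phi(y,x^\top\theta)$, where $g$ and $x$ are uniformly sub-Gaussian vectors and $\phi$ and its first two derivatives in the second argument are bounded. The three bounds hold if the eigenvalues of $\Sigma$ and $\mathcal I$ stay away from zero. This covers logistic regression and smooth robust regression, with or without additional instruments.

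**Theorem 2** *Assume Condition 1 and one of*

(a) $r=p$ *and* $p\log n=o(n)$;

(b) $r\ge p$ *and* $r^2=o(n)$.

*Then the following hold.*

(i) $\overline W_E\approx\bar Q$ *and* $W_E(\cdot|\tilde\theta_1)\approx Q_c$.

(ii) $\overline W_E\approx W_E(\cdot|\tilde\theta_1)$ *if and only if* $\omega_n\to0$.

(iii) *Under* (b) *with $p_2$ fixed, $N_n=\sqrt n\,\mathcal I_{22\cdot1}^{1/2}(\tilde\theta_2-\theta_{20})\to N(0,I)$ and $\overline W_E(\theta_{20})\to\chi^2_{p_2}$. Moreover $W_E(\theta_{20}|\tilde\theta_1)\to\chi^2_{p_2}$ if and only if $\omega_n\to0$. If $\limsup\omega_n<1$, then*
$$W_E(\theta_{20}|\tilde\theta_1)=N_n^\top\Omega_nN_n+o_p(1),\qquad \Omega_n=\mathcal I_{22\cdot1}^{-1/2}\mathcal I_{22}\mathcal I_{22\cdot1}^{-1/2}.$$

**Remark 2** Parts (i) and (ii) put no restriction on $p_2$. When $r\asymp p$, part (iii) raises the admissible dimension from the $o(n^{1/5})$ of [14, 4] to $o(n^{1/2})$. Those papers use weaker, polynomial moment conditions, and [4] allows dependent data. The first bound in Condition 1 is a uniform version of the tail condition in [21].

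### 4.2 Sharpness of the rates

Let $\xi,\xi^*\sim N(0,I_{p-1})$ and $y\sim N(0,1)$ be independent. Both models below have $r=p$, $p_2=1$, $\theta_0=0$ and $\Sigma=\mathcal I=I$, so $\omega_n=0$. Both satisfy Condition 1 with $K=3$ and $\varrho_0=1/12$.

**Theorem 3**

(i) *Let $m=(\xi-\theta_1,\ y-\theta_2+\|\theta_1\|^2)$ and $p/\sqrt n\to c\in(0,\infty)$. Then $\overline W_E(0)$ and $W_E(0|\tilde\theta_1)$ both converge in law to $\{N(0,1)+c\}^2$.*

(ii) *Let $m=(\xi-\theta_1-\theta_2\xi^*,\ y-\theta_2)$ and $p/n\to\kappa\in(0,\varrho_0^2)$. Then $\overline W_E(0)=n\bar y^2+o_p(1)$, while $W_E(0|\tilde\theta_1)\ge(1+\kappa)n\bar y^2-o_p(1)$.*

**Remark 3** The bias in (i) is the familiar quadratic barrier for plug-in estimators [18, 15]. Theorem 2(a) shows that the equivalence of the two ratios does not stop at that barrier. We do not determine how far it extends when $r>p$, or whether the logarithm in (a) is needed.

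## 5 Empirical likelihood for M-type linear regression

Let $Y=X_1\beta_{10}+X_2\beta_{20}+e$, where $X=(X_1,X_2)$ has rows $x_i^\top$ and full column rank. Take $m_i(\beta)=x_i\psi(y_i-x_i^\top\beta)$. In this section the parameter set is all of $\mathbb R^p$.

**Condition 2** *The fixed score $\psi$ satisfies $\psi(0)=0$, $0<\psi'\le1$ and $|\psi'(s)-\psi'(t)|\le L|s-t|$.*

This allows least squares ($L=0$), $\tanh t$ and $t/\sqrt{1+t^2}$. It excludes the discontinuous scores also considered in [12].

### 5.1 Reduced conditional empirical likelihood

The MELE is the M-estimate $\hat\beta$, and $T=0$. Let $\hat e$ be its residual vector, and put $\hat\Delta=\mathrm{diag}\,\psi'(\hat e_i)$ and $\hat\Psi=\mathrm{diag}\,\psi(\hat e_i)$. Define
$$\hat M=I-X_1(X_1^\top\hat\Delta X_1)^{-1}X_1^\top\hat\Delta,\qquad X^*=\hat MX_2,$$
$$\hat A=X^{*\top}\hat\Delta X^*,\qquad \hat B=X^{*\top}\hat\Psi^2X^* .$$
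Write $x_i^{*\top}$ for the rows of $X^*$ and $\delta=\beta_2-\hat\beta_2$. The reduced conditional EL ratio and the sandwich Wald statistic are
$$\widetilde W_E(\beta_2)=\ell\big[x_i^*\psi(\hat e_i-x_i^{*\top}\delta)\big],\qquad \hat Q(\beta_2)=\delta^\top\hat A\hat B^{-1}\hat A\,\delta .$$
Only $p_2$ equations enter $\widetilde W_E$. For least squares it is the statistic of [12, Corollary 3]. For other scores it differs by the weights $\hat\Delta$ in the orthogonalization.

**Theorem 4** *Assume Condition 2. Let $c>0$ be such that $\hat B\succeq cX^{*\top}X^*$ and*
$$\sum\psi'(y_i-x_i^\top\beta)x_ix_i^\top\succeq cX^\top X\quad\text{whenever }\|X(\beta-\hat\beta)\|^2\le n.\tag{2}$$
*Put*
$$a^2=\max_ix_i^{*\top}(X^{*\top}X^*)^{-1}x_i^*,\qquad b=\max_i|\psi(\hat e_i)|,\qquad \epsilon=a(b+Lb^2).$$
*For each $R\ge1$ there is a constant $C$, depending only on $R$ and $c$, such that $\epsilon\le1/C$ implies*
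$$\sup_{\beta_2}|\overline W_E\wedge R-\hat Q\wedge R|+\sup_{\beta_2}|\widetilde W_E\wedge R-\hat Q\wedge R|\le C\epsilon .$$

The number of nuisance parameters does not appear in this bound.

### 5.2 Inference with proportionally many covariates

From now on $p_2$ is fixed. For least squares, choose coordinates for $\beta_2$ in which $X^{*\top}X^*=I$. Let $h_{ii}$ be the leverages of $X$, and put $\Lambda_n=\sum h_{ii}x_i^*x_i^{*\top}$.

**Theorem 5** *Let $\psi(t)=t$. Let $X$ be nonrandom with $\limsup_n\max_ih_{ii}<1$ and $a=o(n^{-1/4})$. Let the errors be i.i.d. from a fixed law with mean zero, positive variance and finite fourth moment. Then $\overline W_E\approx\widetilde W_E\approx\hat Q$. At $\beta_{20}$ each statistic equals*
$$N_n^\top(I-\Lambda_n)^{-1}N_n+o_p(1),\qquad\text{where }N_n\to N(0,I_{p_2}).$$
*The limit is $\chi^2_{p_2}$ if and only if $\Lambda_n\to0$.*

**Remark 4** Let the rows of $X$ be i.i.d. centered Gaussian, independent of $e$, with $p/n\to\kappa\in(0,1)$. The leverages are Beta$(p/2,(n-p)/2)$ variables, so $\max_i|h_{ii}-\kappa|\to0$ in probability. Also $a^2=O_p(\log n/n)$. Hence $\overline W_E(\beta_{20})\to(1-\kappa)^{-1}\chi^2_{p_2}$. At $\kappa=1/2$, a nominal 95% interval has limiting coverage about 83%.

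The factor is the known bias of the sandwich variance [6, 3], and a related effect for jackknife EL is studied in [16]. Theorem 5 shows that profile EL inherits exactly this distortion and no other.

**Condition 3**

(i) *$\psi$ is bounded.*

(ii) *$X_1$ is nonrandom with full column rank, and $p_1\le\kappa n$ for a fixed $\kappa<1$. There are $\alpha,c_0\in(0,1)$ such that $\sum_{i\notin S}f_i^2\ge c_0\|f\|^2$ for all $f$ in the column space of $X_1$ and all $|S|\le\alpha n$.*

(iii) *$X_2=X_1\Gamma+V$, where $\Gamma$ is arbitrary. The rows of $V$ are i.i.d. from a fixed law with mean zero, nonsingular covariance and finite fourth moments.*

(iv) *The errors are independent of each other and of $V$. Their densities and first absolute moments are uniformly bounded.*

**Theorem 6** *Assume Conditions 2 and 3, and put $\hat\tau=\|\hat\Psi\|_F^2/\|\hat\Psi\hat M\|_F^2$. Then $\overline W_E\approx\widetilde W_E\approx\hat Q$, and*
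$$\overline W_E(\beta_{20})/\hat\tau\to\chi^2_{p_2},\qquad \widetilde W_E(\beta_{20})/\hat\tau\to\chi^2_{p_2}.$$
*If $p=o(n)$, then $\hat\tau\to1$ in probability, so no correction is needed.*

**Remark 5** Condition 3(ii) holds with probability tending to one when $X_1$ has i.i.d. centered Gaussian rows with any nonsingular covariance. Indeed, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt N\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ [8]. A union bound over $S$ then applies for small $\alpha$.

This way of obtaining curvature comes from [22], where a rescaled chi-square limit is proved for the logistic likelihood ratio. We also use the leave-one-covariate-out device of [9]. Observable variance formulas for M-estimators in this regime are given in [1]. These papers do not concern EL.

## 6 Appendix

We write $\varphi(w)=2(w-1-\log w)$, so that $D(w)=\sum\varphi(w_i)$. Products of weight vectors are taken coordinatewise. Direct calculation gives
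$$D(wv)=D(w)+D(v)+2\sum(w_i-1)(v_i-1).\tag{A.1}$$
Also
$$\varphi(1+u)\ge\frac{u^2}{1+|u|}\quad(u>-1),\qquad|\varphi(1+u)-u^2|\le2|u|^3\quad(|u|\le\tfrac12).\tag{A.2}$$
If $D(w)\le d$, then $\|w-1\|\le\sqrt d+d$ and $w_i\ge e^{-1-d/2}$. Thus the sublevel sets of $D$ are compact. The value of $C$ may change from line to line.

### 6.1 Proofs for the results in Sections 2 and 4

**Lemma A.1** *Let $s=\sum g_i$ and $A=\sum g_ig_i^\top$.*

(i) *If $\ell[g_i]\le d$, then $\|s\|\le(2d\|A\|)^{1/2}+2d\max\|g_i\|$.*

(ii) *Let $A$ be invertible, $b_i=g_i^\top A^{-1}s$ and $\nu=\max|b_i|\le1/2$. Then $\sum(1-b_i)g_i=0$, $\sum b_i^2=s^\top A^{-1}s$, and*
$$|\ell[g_i]-s^\top A^{-1}s|\le2\nu\,s^\top A^{-1}s .$$

**Proof** (i) For the optimal weights $1+u$ we have $s=-\sum u_ig_i$. By (A.2), $\sum_{u_i\le1}u_i^2\le2d$ and $\sum_{u_i>1}u_i\le2d$. Bound the two parts of the sum separately.

(ii) The identities are immediate, and also $\sum b_i=\sum b_i^2$. The weights $1-b$ and (A.2) give the upper bound. Any feasible $1+u$ has $\sum b_iu_i=-\sum b_i^2$. Since the left side of (A.1) is nonnegative,
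$$D(1+u)\ge2\sum b_i^2-D(1+b)\ge(1-2\nu)\sum b_i^2 .\qquad\square$$

**Proof of Theorem 1** We use standardized coordinates and put $k=(1+T)^{1/2}$. Constants depend only on $R$, and $\epsilon$ is taken small.

*Step 1: the optimal weights.* Let $\ell(\theta)\le T+R\le Rk^2$. Lemma A.1(i) gives $\|\sum m_i\|\le Ck\sqrt n$. The optimal weights are $w_i=(1+\lambda^\top m_i)^{-1}$, so
$$\sum m_i=\sum w_im_im_i^\top\lambda.\tag{A.3}$$
We use Owen's argument [17]. Since $w_i\ge(1+\sqrt n\,\eta_1\|\lambda\|)^{-1}$, multiplying (A.3) by $\lambda^\top$ gives
$$(1-\eta_1)n\|\lambda\|\le Ck\sqrt n\,(1+\sqrt n\,\eta_1\|\lambda\|).$$
As $k\eta_1\le\epsilon$, it follows that
$$\|\lambda\|\le Ck/\sqrt n,\qquad\max|w_i-1|\le C\epsilon,\qquad\|w-1\|\le Ck.\tag{A.4}$$

*Step 2: reweighting.* Let $\tilde w,\tilde\lambda$ be the weights and multiplier at $\tilde\theta$. Put
$$g_i(\theta)=\tilde w_im_i(\theta),\qquad s(\theta)=\sum g_i(\theta),\qquad h=\sqrt n(\theta-\tilde\theta).$$
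The vectors $m_i(\tilde\theta)$ span $\mathbb R^r$ and $\tilde\theta$ is interior. The Lagrange conditions for the joint minimum over $(w,\theta)$ therefore give
$$s(\tilde\theta)=0,\qquad\tilde w_i-1=-\tilde\lambda^\top g_i(\tilde\theta),\qquad\tilde\lambda^\top\sum\dot g_i(\tilde\theta)=0.\tag{A.5}$$
By (A.4), uniformly on $\Theta$,
$$\Big\|\frac1n\sum\dot g_i-G\Big\|\le\eta_1+Ck\eta_2\le\frac{C\epsilon}k,\qquad\Big\|\frac1n\sum g_ig_i^\top-I\Big\|\le C\epsilon.\tag{A.6}$$
Integrate along the segment from $\tilde\theta$ to $\theta$. Together with (A.4) and (A.5), this yields
$$\|n^{-1/2}s(\theta)-Gh\|\le C\epsilon\|h\|,\qquad|\tilde\lambda^\top s(\theta)|\le C\epsilon\|h\|.\tag{A.7}$$

The weights $\tilde wv$ are feasible at $\theta$ exactly when $\sum v_ig_i(\theta)=0$. For such $v$, (A.1) and (A.5) give
$$D(\tilde wv)-T-D(v)=-2\tilde\lambda^\top\sum v_ig_i(\tilde\theta)=2\tilde\lambda^\top s(\theta)+2\tilde\lambda^\top\sum(v_i-1)\{g_i(\theta)-g_i(\tilde\theta)\}.$$
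The last term is at most $Ck\eta_2\|v-1\|\|h\|$ in absolute value. Hence
$$|D(\tilde wv)-T-D(v)|\le C\epsilon\|h\|(1+\|v-1\|).\tag{A.8}$$

*Step 3: upper bound.* Let $\|h\|^2\le R$. Apply Lemma A.1(ii) to $g_i(\theta)$ and take $v=1-b$. By (A.6) and (A.7), $\|b\|^2\le\|h\|^2+C\epsilon$ and $\max|b_i|\le C\epsilon$. Then (A.2) and (A.8) give $W_E(\theta)\le\|h\|^2+C\epsilon$.

*Step 4: lower bound.* Let $W_E(\theta)\le R$, with optimal weights $w$. Put $v=w/\tilde w$ and $y=\|v-1\|$. By (A.4), $\max|v_i-1|\le C\epsilon$. Since $s(\theta)=-\sum(v_i-1)g_i(\theta)$, (A.6) and (A.7) give $\|h\|\le(1+C\epsilon)y$. By (A.2) and (A.8),
$$R\ge W_E(\theta)\ge(1-C\epsilon)y^2-C\epsilon y(1+y).$$
Thus $y\le C$ and $W_E(\theta)\ge\|h\|^2-C\epsilon$. Since $Q(\theta)=\|h\|^2$, Steps 3 and 4 prove the theorem. $\square$

We next use a published moment inequality [13, Theorem 3.1, in moment form]. Let $\xi_i$ be i.i.d. with $\|\xi_1\|_q\le Bq^s$ for all $q\ge1$, where $s\ge1$. Then
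$$\Big\|\sum(\xi_i-E\xi_i)\Big\|_q\le C_sB(\sqrt{nq}+q^s),\qquad q\ge2.\tag{A.9}$$
In standardized coordinates, with suprema over unit $a$ and $h$, define the following functions of $\theta$:
$$Z_1=\Big\|\frac1n\sum(m_im_i^\top-Em_im_i^\top)\Big\|,\qquad Z_2=\Big\|\frac1n\sum(\dot m_i-E\dot m_i)\Big\|,\qquad Z_3=\frac{\max\|m_i\|}{\sqrt n},$$
$$Z_4=\frac1n\sup_{a,h}\Big\{\sum(a^\top\dot m_ih)^2\Big\}^{1/2},\qquad Z_5=\sup_a\Big\{\sum|a^\top m_i|^3\Big\}^{1/3}.$$
Note that $\eta_2=\sup_\Theta Z_4$.

**Lemma A.2** *Assume Condition 1. Let $4r+\log n\le q\le n$ and $0<\sigma\le\varrho\le\varrho_0$. Put $A_1=A_2=A_3=\sqrt{q/n}$, $A_4=(\sqrt n+q)/n$ and $A_5=n^{1/3}+\sqrt q$. Then, with $C$ depending only on $K$,*
$$\Big\|\sup_{\|\theta-\theta_0\|\le\varrho}Z_j(\theta)\Big\|_q\le C(\varrho/\sigma)^{p/q}(1+\sigma\sqrt q)A_j .$$

**Proof** Each $Z_j$ is a norm of a continuous process $Y_j(\theta)$. Up to a factor 2, the suprema over $a,h$ in that norm may be restricted to $1/4$-nets. Counting the index $i$ in $Z_3$, this leaves a maximum of at most $n9^{2r}$ variables. Such a maximum costs a factor $(n9^{2r})^{1/q}\le C$ in $L_q$.

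Integration of $\dot m$ gives $\|a^\top\{m(z,\theta)-m(z,\theta')\}\|_q\le Kq\|\theta-\theta'\|$. This bound and Condition 1 handle $j=3$ directly. For $j=1,2,4,5$, apply (A.9) to the summands, with $s=1,1,2,3/2$ respectively. For the increments use $s=3/2,3/2,3,3$. We obtain
$$\|Z_j(\theta)\|_q\le CA_j,\qquad\big\|\,\|Y_j(\theta)-Y_j(\theta')\|\,\big\|_q\le C\sqrt q\,A_j\|\theta-\theta'\|.$$
Now chain along nets of the ball with mesh $\sigma2^{-l}$ and size at most $(3\cdot2^l\varrho/\sigma)^p$, for $l\ge0$. The $L_q$ norm of the supremum is at most
$$C(\varrho/\sigma)^{p/q}A_j\Big\{1+\sigma\sqrt q\sum_{l\ge1}2^{lp/q-l}\Big\}.$$
The series is bounded because $p/q\le1/4$. $\square$

**Proof of Theorem 2** Put $\bar m=n^{-1}\sum m_i$. In standardized coordinates, $E\|\bar m(\theta_0)\|^2=r/n$. Condition 1 also gives
$$\|E\dot m(z,\theta)-G\|\le K\|\theta-\theta_0\|,\qquad\|E\,mm^\top(z,\theta)-I\|\le C\|\theta-\theta_0\|.\tag{A.10}$$
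In both cases $r\log n=o(n)$. Lemma A.2 with $q=5r\log n$, $\varrho=\varrho_0$ and $\sigma=\varrho_0/n$ shows that $Z_1,\dots,Z_4$ are $o_p(1)$ uniformly on $\Theta$. So, with probability tending to one, throughout $\Theta$,
$$\Big\|\frac1n\sum\dot m_i-G\Big\|\le\frac12,\qquad\Big\|\frac1n\sum m_im_i^\top\Big\|\le C,\qquad\|\bar m(\theta)-\bar m(\theta_0)\|\ge\frac{\|\theta-\theta_0\|}2.\tag{A.11}$$

*Step 1: localization.* We claim that for fixed $R$,
$$\sup\{\|\theta-\theta_0\|:\ell(\theta)\le T+R\}=O_p(\sqrt{r/n}).\tag{A.12}$$

In case (a), $G$ is orthogonal. With probability tending to one, $\theta\mapsto\theta-G^\top\bar m(\theta)$ is a contraction of $\Theta$ into itself. Its fixed point is a root of $\bar m$, so $T=0$. Lemma A.1(i) gives $\|\bar m(\theta)\|=O_p(n^{-1/2})$ uniformly over $\{\ell\le R\}$. Now (A.12) follows from (A.11).

In case (b), take $q=4r+\log n$ from here on, so that $rq=o(n)$. Apply Lemma A.2 with $\sigma=\varrho=2^{-l}\varrho_0$ for $0\le l\le\lceil\log_2n\rceil$. The maximum over $l$ costs a bounded factor in $L_q$. Hence, uniformly on $\Theta$,
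$$\max_i\|m_i(\theta)\|\le O_p(1)\,(\sqrt q+q\|\theta-\theta_0\|).$$
Lemma A.1(ii) applies at $\theta_0$ with $\nu=O_p(\sqrt{rq/n})$, so $T\le\ell(\theta_0)=O_p(r)$. By Lemma A.1(i) and (A.11), uniformly over $\{\ell\le T+R\}$,
$$n\|\theta-\theta_0\|\le O_p(1)\,(\sqrt{nr}+r\sqrt q+rq\|\theta-\theta_0\|).$$
Since $rq=o(n)$, this proves (A.12).

*Step 2: parts (i) and (ii).* Choose $\varrho_n\to0$ with $\varrho_n/\sqrt{r/n}\to\infty$. In case (b), require also $\varrho_n\sqrt q\to0$. We apply Theorem 1 on the ball of radius $\varrho_n$.

In case (a), $T=0$, and (A.10) gives $\epsilon=\eta_1+\eta_2=o_p(1)$. In case (b), Lemma A.2 with $\sigma=\varrho=\varrho_n$ gives
$$\eta_1=O_p(\varrho_n+\sqrt{q/n}),\qquad\eta_2=O_p(n^{-1/2}),\qquad\sup Z_5^3=O_p(n).$$
Therefore $\sqrt r\,\eta_1=o_p(1)$ and $\epsilon=O_p(\sqrt r\,\eta_1+r/\sqrt n)=o_p(1)$.

By (A.12), with probability tending to one, $\tilde\theta$ is interior to this ball and both $W_E$ and $Q$ exceed $R$ outside it. Thus $W_E\approx Q$ on all of $\mathbb R^p$. Taking the infimum over $\theta_1$, or setting $\theta_1=\tilde\theta_1$, gives (i). Part (ii) follows from (1).

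*Step 3: part (iii).* Write $\tilde m_i=m_i(\tilde\theta)$. By (A.3) and (A.5),
$$\sum\tilde m_i=\sum\tilde m_i\tilde m_i^\top\tilde\lambda-\sum\tilde w_i(\tilde\lambda^\top\tilde m_i)^2\tilde m_i .$$
By Hölder's inequality and (A.4), the last sum has norm at most $2\|\tilde\lambda\|^2Z_5(\tilde\theta)^3=O_p(r)$. Consequently
$$\sqrt n\,\|\bar m(\tilde\theta)-\tilde\lambda\|=O_p(\sqrt r\,\eta_1+r/\sqrt n)=o_p(1).$$
By (A.4)–(A.6), $\sqrt n\|G^\top\tilde\lambda\|\le C\epsilon$. By (A.12),
$$\sqrt n\,\|\bar m(\tilde\theta)-\bar m(\theta_0)-G(\tilde\theta-\theta_0)\|=O_p(\sqrt r\,\eta_1).$$
Combining the three bounds gives
$$\|\sqrt n(\tilde\theta-\theta_0)+\sqrt n\,G^\top\bar m(\theta_0)\|=o_p(1).$$
The vector $N_n$ is the image of the standardized $\sqrt n(\tilde\theta-\theta_0)$ under a $p_2\times p$ matrix with orthonormal rows. Lyapunov's theorem and Condition 1 give $N_n\to N(0,I)$.

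Now $\bar Q(\theta_{20})=\|N_n\|^2$ and $Q_c(\theta_{20})=N_n^\top\Omega_nN_n$. Here $\Omega_n\succeq I$ has largest eigenvalue $(1-\omega_n^2)^{-1}$. With (i), this proves everything except the necessity of $\omega_n\to0$.

If $\omega_n^2\ge c>0$ along a subsequence, then $Q_c(\theta_{20})\ge\|N_n\|^2+c(u_n^\top N_n)^2$ for unit vectors $u_n$, which we may assume converge. Along that subsequence, $\liminf E\{W_E(\theta_{20}|\tilde\theta_1)\wedge1\}>E(\chi^2_{p_2}\wedge1)$. This excludes the chi-square limit. $\square$

**Proof of Theorem 3** (i) The MELE is $(\bar\xi,\ \bar y+\|\bar\xi\|^2)$ with probability tending to one, and $\sqrt n\|\bar\xi\|^2\to c$ in probability. Apply Theorem 2(i) under (a).

(ii) The MELE is $(\bar\xi-\bar y\bar\xi^*,\ \bar y)$ with probability tending to one, since its squared norm tends to $\kappa<\varrho_0^2$. Dropping the first $p-1$ equations gives $\overline W_E(0)\ge\ell[y_i]$.

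The optimal weights for $\ell[y_i]$ are independent of the $\xi_i$, sum to $n$, and satisfy $\|w-1\|=O_p(1)$. So $\theta_1=n^{-1}\sum w_i\xi_i$ has squared norm tending to $\kappa$, and it solves the dropped equations. Therefore, with probability tending to one, $\overline W_E(0)=\ell[y_i]$, which is $n\bar y^2+o_p(1)$.

For the conditional ratio, take the inner product of $m_i(\tilde\theta_1,0)$ with $(\bar\xi^*,1)$. This gives the scalars
$$g_i=\bar\xi^{*\top}(\xi_i-\bar\xi)+\bar y\|\bar\xi^*\|^2+y_i,$$
and $W_E(0|\tilde\theta_1)\ge\ell[g_i]$. We have $\|\bar\xi^*\|^2\to\kappa$ and $\bar g=(1+\|\bar\xi^*\|^2)\bar y$. Conditioning on $\bar\xi^*$ shows that $n^{-1}\sum g_i^2\to1+\kappa$ and $\max|g_i|=O_p(\sqrt{\log n})$. Lemma A.1(ii) gives $\ell[g_i]=(1+\kappa)n\bar y^2+o_p(1)$. $\square$

### 6.2 Proofs for the results in Section 5

Put $\rho(t)=\int_0^t\psi$. For positive weights $w$, the function $\sum w_i\rho(y_i-x_i^\top\beta)$ is coercive and has a positive definite Hessian. The weighted estimating equations therefore have a unique root $\beta(w)$, continuous in $w$. Thus
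$$\overline W_E(\beta_2)=\inf\{D(w):\beta_2(w)=\beta_2\}.$$

**Proof of Theorem 4** Choose coordinates with $X^{*\top}X^*=I$. Then $a=\max\|x_i^*\|\ge n^{-1/2}$, so $b\le\epsilon\sqrt n$. Write $\hat\psi_i=\psi(\hat e_i)$ and
$$j_i=\hat B^{-1/2}x_i^*\hat\psi_i,\qquad t(\beta_2)=\hat B^{-1/2}\hat A(\beta_2-\hat\beta_2).$$
Then $\sum j_ij_i^\top=I$, $\max\|j_i\|\le C\epsilon$ and $\hat Q=\|t\|^2$.

*Step 1: linearization in the weights.* Let $w=1+u$ satisfy $D(w)\le(\sqrt R+2)^2$, so that $\|u\|\le C$ and $w_i\ge1/C$. Put $f=X\{\beta(w)-\hat\beta\}$. The weighted and unweighted estimating equations give
$$\sum w_i\{\hat\psi_i-\psi(\hat e_i-f_i)\}f_i=\sum u_i\hat\psi_if_i\le Cb\|f\|.$$
Every term on the left is nonnegative. By (2), the left side is at least $C^{-1}\|f\|\min(\|f\|,\sqrt n)$. For small $\epsilon$, it follows that $\|f\|\le Cb$.

The columns of $X^*$ lie in the column space of $X$. Hence $\sum w_ix_i^*\psi(\hat e_i-f_i)=0$ and $\sum x_i^*\hat\psi_i=0$. Expanding $\psi$ gives
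$$\Big\|\sum u_ix_i^*\hat\psi_i-X^{*\top}\hat\Delta f\Big\|\le a\|u\|\|f\|+\tfrac12aL\|f\|^2\le C\epsilon .$$
Since $X^{*\top}\hat\Delta X_1=0$, we have $X^{*\top}\hat\Delta f=\hat A\{\beta_2(w)-\hat\beta_2\}$. Therefore
$$\Big\|t(\beta_2(w))-\sum u_ij_i\Big\|\le C\epsilon.\tag{A.13}$$

*Step 2: lower bound.* Let $\overline W_E(\beta_2)\le R$, attained at $w=1+u$, and put $t=t(\beta_2)$. By (A.13), $\|t\|\le C$. Use (A.1) with $v_i=1-t^\top j_i$, and then (A.2) and (A.13):
$$D(w)\ge2t^\top\sum u_ij_i-D(v)\ge\|t\|^2-C\epsilon .$$

*Step 3: upper bound.* Let $t=t(\beta_2)$ satisfy $\|t\|^2\le R$. For $\|s\|\le\sqrt R+1$, put $w_i(s)=1+s^\top j_i$. Then $D(w(s))\le\|s\|^2+C\epsilon$. By (A.13), the continuous map $F(s)=t(\beta_2(w(s)))$ satisfies $\|F(s)-s\|\le C\epsilon$.

So $s\mapsto t+s-F(s)$ maps the ball of radius $C\epsilon$ about $t$ into itself. Brouwer's theorem gives a point of that ball with $F(s)=t$, that is, $\beta_2(w(s))=\beta_2$. Hence $\overline W_E(\beta_2)\le\|t\|^2+C\epsilon$.

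This proves the bound for $\overline W_E$. Finally, $\widetilde W_E$ is the EL ratio for the regression of $\hat e$ on $X^*$ with no nuisance parameter. That regression has M-estimate zero and the same $\hat A,\hat B,a,b$, and it inherits (2). The argument above therefore applies to it. $\square$

We use two elementary facts. Let $U$ have a fixed number of columns and i.i.d. centered rows with identity covariance and finite fourth moments. For a nonrandom $n\times n$ matrix $A$, expansion of the moments gives
$$U^\top AU=(\mathrm{tr}A)I+O_p(\|A\|_F),\qquad E\|(AU)_{i\cdot}\|^4\le C\|A\|^4.\tag{A.14}$$

**Proof of Theorem 5** Let $\sigma^2$ be the error variance and $H$ the hat matrix of $X$, so that $\hat e=(I-H)e$. By (A.14), $b=O_p(n^{1/4})$. Since $L=0$, we get $\epsilon=ab=o_p(1)$.

For a unit vector $t$, let $J=\mathrm{diag}\{(t^\top x_i^*)^2\}$. Then $\|J\|_F\le a$ and $t^\top\hat Bt=e^\top(I-H)J(I-H)e$. By (A.14),
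$$\hat B=\sigma^2(I-\Lambda_n)+o_p(1).$$
The eigenvalues of $I-\Lambda_n$ are at least $1-\max h_{ii}$, and (2) holds for every $c\le1$. So Theorem 4 applies.

Here $\hat A=I$ and $\hat\beta_2-\beta_{20}=X^{*\top}e$. Lyapunov's theorem gives $N_n=X^{*\top}e/\sigma\to N(0,I)$, which proves the expansion. If $\Lambda_n\to\Lambda\ne0$ along a subsequence, the limit law has mean $\mathrm{tr}(I-\Lambda)^{-1}>p_2$. This proves the last assertion. $\square$

**Proof of Theorem 6** By invariance we may take $\Gamma=0$, $\beta_0=0$ and identity covariance for the rows of $V$. Fix $\gamma>0$. Inequalities below hold for large $n$ outside an event of probability at most $\gamma$, with constants $c,C$ that may depend on $\gamma$.

Let $e^\circ$ be the residual vector of the M-fit of $e$ on $X_1$ alone. Put $\psi^\circ=(\psi(e_i^\circ))_i$, and define $\Delta^\circ,\Psi^\circ,M^\circ$ from $e^\circ$ as in Section 5.1. All of these depend on $e$ only. Put $V^\circ=M^\circ V$.

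*Step 1: curvature.* Let $V^\perp$ be the orthogonal projection of $V$ away from the columns of $X_1$. By (A.14), $V^{\perp\top}V^\perp\succeq cnI$, and the fourth powers of its row norms sum to at most $Cn$. For $g=V^\perp\delta$ and $|S|\le\alpha'n$, Cauchy–Schwarz gives $\|g_S\|^2\le C\sqrt{\alpha'}\|g\|^2$. Choose $\alpha'\le\alpha$ so that this factor is at most $c_0/2$.

Any $f$ in the column space of $X$ is an orthogonal sum $f_1+g$, with $f_1$ in the column space of $X_1$. Therefore
$$\|f_S\|\le\sqrt{1-c_0}\,\|f_1\|+\sqrt{c_0/2}\,\|g\|\le\sqrt{1-c_0/2}\,\|f\|.$$
So the spread inequality in Condition 3(ii) holds for $X$, with constants $\alpha'$ and $c_0/2$.

Since $c|t|-C\le\rho(t)\le C|t|$ and $\sum\rho(e_i^\circ)\le\sum\rho(e_i)$, we have $\sum|e_i^\circ|\le Cn$. If $\|f\|\le2\sqrt n$, all but $\alpha'n/2$ of the numbers $|e_i^\circ-f_i|$ are thus bounded by a constant. On that range $\psi'$ is bounded away from zero. Hence, for every index $l$ and every $g$ in the column space of $X$,
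$$\sum_{i\ne l}\psi'(e_i^\circ-f_i)g_i^2\ge c\|g\|^2\qquad(\|f\|\le2\sqrt n).\tag{A.15}$$

For $g$ in the column space of $X_1$, the event on which (A.15) holds can be chosen to depend on $e$ only. The matrix $I-M^\circ$ is the $\Delta^\circ$-orthogonal projection on that space. Its $l$th diagonal entry is $\sup_g\Delta^\circ_{ll}g_l^2/(g^\top\Delta^\circ g)$. So (A.15) with $f=0$ gives
$$\|M^\circ\|\le C,\qquad M^\circ_{ll}\ge c.\tag{A.16}$$

*Step 2: nondegeneracy.* We use the following result [20, Theorem 1.1]. If a random vector has independent coordinates with densities bounded by $B$, its orthogonal projection on any $N$-dimensional subspace has density at most $(CB)^N$.

Put $k=\lfloor(1-\kappa)n/2\rfloor$. Suppose fewer than $k$ of the $|e_i^\circ|$ exceed $t$. Then $e$ lies within $t\sqrt n$ of the span of $X_1$ and some $k$ coordinate vectors. Each such span has codimension at least $(1-\kappa)n/2$. For small $t$, the probability of this event is at most $2^n(Ct)^{(1-\kappa)n/2}$, which tends to zero. With (A.16), we conclude that
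$$\|\psi^\circ\|^2\ge cn,\qquad S^\circ:=\|\Psi^\circ M^\circ\|_F^2\ge cn.$$
Conditionally on $e$, (A.14) and Lyapunov's theorem now give
$$V^{\circ\top}\Psi^{\circ2}V^\circ=S^\circ I+O_p(\sqrt n),\qquad\max_i\|V^\circ_{i\cdot}\|=O_p(n^{1/4}),\qquad N_n:=\frac{V^\top\psi^\circ}{\|\psi^\circ\|}\to N(0,I).$$

*Step 3: comparison of the two fits.* The vector $f=e^\circ-\hat e$ is $V^\circ\hat\beta_2$ plus an element of the column space of $X_1$. Hence $\|f\|\ge\|V^\perp\hat\beta_2\|\ge c\sqrt n\|\hat\beta_2\|$. The estimating equations of the two fits give
$$\sum\{\psi(e_i^\circ)-\psi(e_i^\circ-f_i)\}f_i=\hat\beta_2^\top V^\top\psi^\circ\le O_p(1)\|f\|.$$
By (A.15), the left side is at least $c\|f\|\min(\|f\|,\sqrt n)$. So $\|f\|=O_p(1)$ and $\hat\beta_2=O_p(n^{-1/2})$, and (A.15) implies (2).

Expand the equation $V^{\circ\top}\psi(e^\circ-f)=0$, using $V^{\circ\top}\Delta^\circ X_1=0$ and $V^{\circ\top}\psi^\circ=V^\top\psi^\circ$. This gives
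$$V^{\circ\top}\Delta^\circ V^\circ\hat\beta_2=V^\top\psi^\circ+O_p(n^{1/4}).\tag{A.17}$$

Next, $\|\hat\Delta-\Delta^\circ\|_F$ and $\|\hat\Psi-\Psi^\circ\|_F$ are at most $C\|f\|$. We also have the identity
$$M^\circ-\hat M=X_1(X_1^\top\hat\Delta X_1)^{-1}X_1^\top(\hat\Delta-\Delta^\circ)M^\circ .$$
By (2), the factor in front of $\hat\Delta-\Delta^\circ$ has bounded norm. It follows that
$$\|\hat M-M^\circ\|_F=O_p(1),\qquad\|X^*-V^\circ\|_F\le C\|(\hat\Delta-\Delta^\circ)V^\circ\|_F=O_p(n^{1/4}).$$
Since $\|V^\circ\|=O_p(\sqrt n)$, we obtain
$$\hat A=V^{\circ\top}\Delta^\circ V^\circ+O_p(n^{3/4}),\qquad\hat B=S^\circ I+O_p(n^{3/4}),\qquad cnI\preceq X^{*\top}X^*\preceq CnI.$$

*Step 4: conclusion.* These bounds give $\hat B\succeq cX^{*\top}X^*$ and $a=O_p(n^{-1/4})$, and $b$ is bounded. As $\gamma$ is arbitrary, Theorem 4 yields $\overline W_E\approx\widetilde W_E\approx\hat Q$. By (A.17),
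$$\hat Q(\beta_{20})=\frac{\|\psi^\circ\|^2}{S^\circ}\|N_n\|^2+o_p(1).$$
Step 3 also gives $\|\hat\Psi\|_F=\|\psi^\circ\|+O_p(1)$ and $\|\hat\Psi\hat M\|_F=\sqrt{S^\circ}+O_p(1)$. Hence $\hat\tau=\|\psi^\circ\|^2/S^\circ+o_p(1)$, and this ratio is bounded above and away from zero in probability. The two chi-square limits follow.

Finally, $I-M^\circ$ has rank $p_1$ and bounded norm, so $|\sqrt{S^\circ}-\|\psi^\circ\||\le C\sqrt{p_1}$. If $p=o(n)$, this gives $\hat\tau\to1$ in probability. $\square$
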